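# ON GENERALIZED POLYNOMIAL VARIATIONAL INEQUALITY: FINITENESS OF SOLUTIONS ON EVERY CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask for which polynomial maps $F,G:\mathbb R^n\to\mathbb R^n$, $n\ge2$, the generalized polynomial variational inequality has finitely many solutions for every constant term and every closed convex set. Both maps must have finite fibres. For such maps, we bound the number of solutions independently of the convex set if the angle between $DF(x)v$ and $DG(x)v$ is uniformly acute, and we construct an arc of solutions if it is somewhere obtuse. A decidable criterion covers all pairs. When $G$ is open and proper with $d$ sheets, either some problem has an arc of solutions, or every problem on a compact convex set has exactly $d$ solutions, counted with multiplicity. The latter are precisely the polynomial pairs whose solution sets are nonempty, compact and continuous in the constant term and the compact convex set. This dependence is then Hölder on bounded sets.

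**Key words:** *generalized polynomial variational inequality, finiteness of solutions, open polynomial map, topological degree, Hölder stability*

**Mathematics Subject Classification:** *90C33, 14P10, 47H11*

## 1 Introduction

Variational inequalities give a common form to optimality conditions, complementarity problems and equilibrium models. Let $F,G:\mathbb R^n\to\mathbb R^n$ be polynomial maps and let $K\subset\mathbb R^n$ be nonempty, closed and convex. The *generalized polynomial variational inequality* GPVI$(F,G,K)$ asks for $x\in\mathbb R^n$ such that
$$G(x)\in K\quad\text{and}\quad\langle F(x),y-G(x)\rangle\ge0\quad\forall y\in K .$$
Its solution set is denoted by $\mathrm{SOL}(F,G,K)$. This is the polynomial case of a problem of Noor [13]. It includes polynomial variational inequalities, where $G$ is the identity, and generalized polynomial complementarity problems [11], where $K$ is a cone.

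Nghi, Tam and Tuan-Anh [12] gave conditions on the leading tensors and on the recession cone of $K$ under which the solution set is nonempty and compact. It is a single point if, in addition, $F$ is strictly monotone with respect to $G$ on $K$ [12, Corollary 3.6]. Other uniqueness theorems appear in [14, 18], and existence is obtained by degree theory in [20].

Finiteness lies between compactness and uniqueness. The results on it that we know concern semialgebraic constraint sets. They give generic finiteness [5, 10, 15], bounds on the dimension of the solution set [6], and tensor criteria on the orthant [17]. In [12], however, the maps are polynomial while the convex set is arbitrary, and then the degrees do not control the solution set. For example, let $F(x)=-x$ and $G(x)=x$. Every compact subset of the unit sphere consists of solutions when $K$ is its convex hull. Zamfirescu [19] found a related phenomenon for the normals of typical convex surfaces.

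This suggests the following question. *For which polynomial pairs is $\mathrm{SOL}(F+a,G,K)$ finite for every $a\in\mathbb R^n$ and every closed convex set $K$, and how many solutions can there then be?* We call such pairs *universally finite*. The choices $K=\mathbb R^n$ and $K=\{y\}$ show that $F$ and $G$ must have finite fibres.

In this paper, we prove the following results for $n\ge2$.

- For maps with finite fibres, a uniformly acute angle between $DF(x)v$ and $DG(x)v$ gives a bound on the number of solutions. It depends only on $n$, the degrees and the angle. One obtuse angle gives an arc of solutions (Theorem 3.4).
- For arbitrary polynomial pairs, universal finiteness can be tested along semialgebraic curves and is decidable (Theorem 3.5). It implies no bound in terms of $n$ and the degrees alone (Example 3.7).
- If $G$ is open and proper with $d$ sheets, universal finiteness is equivalent to a monotonicity condition along the preimages of lines. It forces exactly $d$ solutions, with multiplicity, on every compact convex set (Theorem 3.11).
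- The pairs just described are the only polynomial pairs whose solution sets on compact convex sets are nonempty, compact and continuous in the data. They satisfy a Hölder estimate which does not require $K$ to be semialgebraic (Theorem 3.15).

Our tools are semialgebraic decompositions and the topological degree. Section 2 collects preliminaries. Subsection 3.1 treats the angle condition, Subsection 3.2 arbitrary pairs, and Subsection 3.3 open proper maps.

## 2 Preliminaries

Throughout, $n\ge2$ and convex sets are nonempty. The maps $F$ and $G$ have degrees at most $m-1$ and $l-1$, where $m,l\ge2$, and $F^\infty,G^\infty$ are their homogeneous parts of these degrees. We write $K^\infty$ for the recession cone, $P_K$ for the projection onto $K$, $d_H$ for the Hausdorff distance, and
$$S(a,K):=\mathrm{SOL}(F+a,G,K).$$
This is the zero set of the *natural map*
$$\Phi(x):=G(x)-P_K\big(G(x)-F(x)-a\big).$$
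An *arc* is a homeomorphic image of $[0,1]$. We use basic semialgebraic geometry as in [1] and the degree as in [3].

If $x,x'\in S(a,K)$, then
$$\langle F(x)+a,\,G(x')-G(x)\rangle\ge0. \tag{2.1}$$
Exchanging $x$ and $x'$ and adding gives
$$\langle F(x)-F(x'),\,G(x)-G(x')\rangle\le0. \tag{2.2}$$
The next lemma is immediate from the definition.

**Lemma 2.1.** *If (2.1) holds for all $x,x'$ in a nonempty set $X$, then $X\subset S(a,K)$, where $K$ is the closed convex hull of $G(X)$. If $x\in S(a,K)$ and $K'\subset K$ is a closed convex set containing $G(x)$, then $x\in S(a,K')$.*

If $G$ has finite fibres, then $\det DG\not\equiv0$ by the rank theorem, so the regular points of $G$ are dense.

**Proposition 2.2** (Gamboa and Ronga [4])**.** *A polynomial map $G:\mathbb R^n\to\mathbb R^n$ is open if and only if its fibres are finite and $\det DG$ does not change sign.*

Let $G$ be open. After reflecting one variable in both $F$ and $G$, we may assume $\det DG\ge0$. The *multiplicity* $\mu(x)$ is the local degree of $G$ at $x$. Every regular value near $G(x)$ is attained near $x$, so $\mu(x)\ge1$. If $G$ is also proper, then
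$$d:=\sum_{x\in G^{-1}(y)}\mu(x)$$
is the degree of $G$ and does not depend on $y$. We call $d$ the *number of sheets*.

We also need the following part of the $L$-regular decomposition with parameters.

**Proposition 2.3** (Kurdyka and Parusiński [9])**.** *There is $M=M(n)$ with the following property. Every semialgebraic family of subsets of $\mathbb R^n$ can be partitioned into finitely many semialgebraic families whose $n$-dimensional members have the form*
$$\{(\bar y,y_n):\ \bar y\in Y,\ f(\bar y)<y_n<g(\bar y)\}, \tag{2.3}$$
*in orthonormal coordinates depending only on the family. Here $Y\subset\mathbb R^{n-1}$ is open, $f<g$, and each of $f,g$ is either identically infinite or a $C^1$ semialgebraic function whose gradient has norm at most $M$.*

## 3 Main finiteness results

### 3.1 An angle condition

**Definition 3.1.** Let $0<\delta\le1$. The pair $(F,G)$ is *$\delta$-acute* if
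$$\langle DF(x)v,DG(x)v\rangle\ge\delta\,\|DF(x)v\|\,\|DG(x)v\|\quad\forall x,v\in\mathbb R^n .$$
It is *obtuse* if $\langle DF(x)v,DG(x)v\rangle<0$ for some $x,v$.

**Remark 3.2.** When $G$ is the identity, the first condition is the infinitesimal form of $\delta$-monotonicity (see [7]). In general it makes no comparison between different preimages of a point under $G$. It does not imply that $F$ is monotone with respect to $G$, as Example 3.13 shows.

The following lemma is a variant, for families, of the decomposition into almost convex pieces due to Kurdyka and Orro [8]. We include a proof of the form that we use.

**Lemma 3.3.** *For every semialgebraic family of subsets of $\mathbb R^n$ and every $\varepsilon>0$ there is $N_0$ with the following property. Each member $X$ is the union of a semialgebraic set of dimension less than $n$ and at most $N_0$ semialgebraic sets $X_j$, such that any $p,q\in X_j$ are joined by a continuous semialgebraic curve $\gamma:[0,1]\to X$ satisfying*
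$$\|\gamma'(t)-(q-p)\|\le\varepsilon\|q-p\| \tag{3.1}$$
*for all but finitely many $t$.*

*Proof.* We use induction on the dimension. In dimension one, take the intervals of $X$.

For the inductive step, we may assume that $X$ has the form (2.3). Put $\eta=\varepsilon/(2+2M)$. Split $Y$ into a bounded number of semialgebraic sets on which the gradients of the finite functions among $f,g$ vary by at most $\eta$. These sets form semialgebraic families, so the induction hypothesis applies to them with $\eta$ in place of $\varepsilon$. Let the $X_j$ be the parts of $X$ over the resulting pieces.

Take $p,q\in X_j$, and let $\bar\gamma$ be the curve joining their projections. Put $u(t)=(1-t)p_n+tq_n$ and
$$f_\tau=f+\tau(g-f),\qquad g_\tau=g-\tau(g-f).$$
If only one of $f,g$ is finite, use $f+\tau$ or $g-\tau$ instead. Infinite functions are left unchanged. Choose $\tau\in(0,1/2)$ so small that $f_\tau<y_n<g_\tau$ at both $p$ and $q$. Define
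$$\gamma=(\bar\gamma,h),\qquad h=\max\{f_\tau\circ\bar\gamma,\ \min\{u,\ g_\tau\circ\bar\gamma\}\}.$$
This curve joins $p$ to $q$ in $X$.

When $f$ is finite, any two values of $(f_\tau\circ\bar\gamma)'$ differ by at most $(1+2M)\eta\|q-p\|$. Suppose that $h=f_\tau\circ\bar\gamma$ at some point. Then $f_\tau\circ\bar\gamma-u$ is nonnegative there and negative at both ends, so its derivative takes both signs. Hence
$$|(f_\tau\circ\bar\gamma)'-u'|\le(1+2M)\eta\|q-p\|$$
outside a finite set. The same argument applies to $g_\tau$. Adding the error $\eta\|q-p\|$ of $\bar\gamma'$ gives (3.1). □

**Theorem 3.4.** *Let $G$ have finite fibres.*

(i) *If $F$ has finite fibres and $(F,G)$ is $\delta$-acute, then $S(a,K)$ has at most $N$ points for every $a$ and every closed convex set $K$, where $N$ depends only on $n,m,l,\delta$.*

(ii) *If $(F,G)$ is obtuse, then $S(a,K)$ contains an arc for some $a$ and some compact convex set $K$ of dimension at most two.*

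*Proof.* (i) Take a cylindrical decomposition of $\{(c,y,x):G_c(x)=y\}$, where $c$ is the coefficient vector of a map $G_c$ of degree at most $l-1$. Since $G$ has finite fibres, it yields continuous semialgebraic maps $\sigma:X\to\mathbb R^n$ with $G\circ\sigma=\mathrm{id}$ whose images cover $\mathbb R^n$. Their number is bounded, and their domains belong to semialgebraic families, depending only on $n,l$. This also bounds the size of the fibres of $G$. The fibres of $F$ are bounded in the same way. Let $N_1=N_1(n,m,l)$ be a common bound.

Apply Lemma 3.3 to each $X$ with $\varepsilon=\delta/4$. Let $p,q\in X_j$, let $\gamma$ join them, and put $w=F\circ\sigma\circ\gamma$. Outside a finite set, $w'$ and $\gamma'$ are the images of $(\sigma\circ\gamma)'$ under $DF$ and $DG$. Therefore
$$\langle w',q-p\rangle\ge\big(\delta(1-\varepsilon)-\varepsilon\big)\|w'\|\,\|q-p\|\ge\tfrac\delta2\|w'\|\,\|q-p\| .$$
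Integration gives
$$\langle F(x)-F(x'),G(x)-G(x')\rangle\ge\tfrac\delta2\|F(x)-F(x')\|\,\|G(x)-G(x')\| \tag{3.2}$$
for $x,x'\in\sigma(X_j)$, and hence for $x,x'$ in its closure.

The sets $\sigma(X_j)$ omit only a set of dimension less than $n$, so their closures cover $\mathbb R^n$. By (2.2) and (3.2), two solutions in one closure have the same image under $F$ or under $G$. Thus each closure contains at most $2N_1$ solutions. The number of closures is bounded in terms of $n,l,\delta$.

(ii) By density, the negative inner product occurs at a regular point $x_0$ of $G$. Near $y_0=G(x_0)$, define $T=F\circ G^{-1}$ using the local inverse. There is a unit vector $v$ with $\langle DT(y_0)v,v\rangle<0$. Choose a unit vector $\nu\perp v$ and put $a=\nu-T(y_0)$.

Let $y(s)=y_0+sv+\eta(s)\nu$, where $\eta$ solves
$$\eta'=-\frac{\langle T(y)+a,v\rangle}{\langle T(y)+a,\nu\rangle},\qquad\eta(0)=0 .$$
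Then $y'(0)=v$ and $\langle T(y(s))+a,y'(s)\rangle=0$. Differentiating at $0$ gives
$$\langle\nu,y''(0)\rangle=-\langle DT(y_0)v,v\rangle>0 .$$
So there is $r>0$ such that, for each $|t|\le r$, the function
$$s\mapsto\langle T(y(t))+a,\ y(s)-y(t)\rangle$$
is convex on $[-r,r]$. It vanishes together with its derivative at $s=t$, and is therefore nonnegative. By Lemma 2.1, the local preimage of $y([-r,r])$ consists of solutions for the planar set $K=\operatorname{conv}y([-r,r])$. □

### 3.2 A criterion for arbitrary pairs

Theorem 3.4 leaves out the pairs for which the supremum of the angle is exactly $\pi/2$. The next result needs no assumption on the pair. Put
$$\psi(x,x')=\langle F(x)+a,\ G(x')-G(x)\rangle .$$

**Theorem 3.5.** *For polynomial maps $F,G$ and $a\in\mathbb R^n$, the following are equivalent:*

(i) *$S(a,K)$ is infinite for some closed convex set $K$;*

(ii) *there is an injective continuous semialgebraic curve $x:(0,1)\to\mathbb R^n$ such that, for every sufficiently small $s>0$, there is $t_s>0$ with*
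$$\psi(x(s),x(t))\ge0\quad\text{and}\quad\psi(x(t),x(s))\ge0\qquad(0<t<t_s).$$

*Moreover, for given $n,m,l$ the universally finite pairs form a semialgebraic set, and membership is decidable for rational coefficients.*

*Proof.* If (ii) holds, choose small numbers $s_1>s_2>\cdots$ with $s_{k+1}<\min_{j\le k}t_{s_j}$. Lemma 2.1 applied to the points $x(s_k)$ gives (i).

For the converse, put
$$V(x)=\big(1,\ x,\ F(x)+a,\ G(x),\ \langle F(x)+a,G(x)\rangle\big)\in\mathbb R^{3n+2}.$$
There is a fixed bilinear form $\beta$ with $\psi(x,x')=\beta(V(x),V(x'))$. For an orthonormal family $e_1,\dots,e_r$, let $E_t$ be the set of $x$ such that
$$V(x)=\sum_{i=1}^r\lambda_ie_i,\qquad\lambda_i>0\ \ (i\le r),\qquad\lambda_{i+1}<t\lambda_i\ \ (i<r).$$
Call the family *critical* if both of the following hold:

- $r\ge2$, and $E_t\ne\emptyset$ for every $t>0$;
- the matrix $b=(\beta(e_i,e_j))$ is zero, or the first nonzero entry of its first nonzero column and the first nonzero entry of its first nonzero row are both positive.

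*Step 1: (i) gives a critical family.* Take distinct solutions $x^k$ and put $V_k=V(x^k)$. Along a subsequence, $V_k/\|V_k\|$ converges to some $e_1$. Project $V_k$ onto $e_1^\perp$. If the projection vanishes infinitely often, keep these indices and stop. Otherwise repeat the procedure with the projections. After finitely many steps we have, along a subsequence,
$$V_k=\sum_{i=1}^r\lambda_i^ke_i,\qquad\lambda_i^k>0,\qquad\lambda_{i+1}^k/\lambda_i^k\to0 .$$
Distinct points have nonproportional vectors $V$, so $r\ge2$.

Suppose that $b\ne0$, and let $b_{ij}$ be the first nonzero entry of its first nonzero column. Then
$$b_{ij}=\lim_{k\to\infty}\ \lim_{k'\to\infty}\frac{\psi(x^k,x^{k'})}{\lambda_i^k\lambda_j^{k'}} . \tag{3.3}$$
By (2.1), $b_{ij}>0$. The opposite order of the limits gives the condition on rows.

*Step 2: a critical family gives (ii).* By semialgebraic choice, there is a semialgebraic map $t\mapsto x(t)\in E_t$. For small $t$ it is continuous and either constant or injective. It is not constant, because $0<\lambda_2/\lambda_1<t$. If $b=0$, then $\psi$ vanishes on the curve. Otherwise (3.3) and its counterpart for rows hold along the curve, and both limits are positive. After rescaling the parameter, this is (ii).

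Thus universal finiteness fails exactly when some $a$ admits a critical family. This is a first-order condition on the coefficients, and the Tarski–Seidenberg theorem gives the last assertion. □

**Remark 3.6.** By Lemma 2.1, condition (i) asks for an infinite clique in a semialgebraic graph. Such questions are treated in general by the elimination of Ramsey quantifiers due to Cowles [2]. Here the bilinear form of $\psi$ gives an explicit test.

**Example 3.7.** Let $n=2$ and $F=T\circ G$, where
$$G(x)=(x_1,\ x_1^2-x_2^2),\qquad T(y)=(88y_1^3-94y_1y_2,\ 52y_2-47y_1^2).$$
The map $G$ is proper, its fibres have at most two points, and its image is $D=\{y:y_2\le y_1^2\}$. The matrix $DT$ is symmetric, with lower right entry $52$ and determinant $4y_1^2+4888(y_1^2-y_2)$. Hence it is positive definite on $D\setminus\{0\}$, and the pair is not obtuse.

The map $T$ is strictly monotone near each point of $D\setminus\{0\}$. By (2.2), every nonzero solution is isolated, so all the sets $S(a,K)$ are at most countable. On the other hand, for $a=0$,
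$$\psi\big((t,0),(s,0)\big)=t^2(s-t)(5s-t).$$
This is positive for distinct $s,t\in\{6^{-j}:j\ge0\}$. By Lemma 2.1, some compact convex set gives a countably infinite solution set.

Now put $T_\varepsilon(y)=T(y)+\varepsilon(1+\|y\|^2)y$ and $F_\varepsilon=T_\varepsilon\circ G$, where $0<\varepsilon\le1$. On $D$ we have
$$\langle DT_\varepsilon(y)u,u\rangle\ge\varepsilon(1+\|y\|^2)\|u\|^2,\qquad\|DT_\varepsilon(y)\|\le C(1+\|y\|^2)$$
for a constant $C$. So $(F_\varepsilon,G)$ is $(\varepsilon/C)$-acute. The fibres of $F_\varepsilon$ are discrete and algebraic, hence finite. By Theorem 3.4, the pair is universally finite. Yet any finite number of the strict inequalities above persist for small $\varepsilon$. Therefore universally finite pairs of fixed degrees can have arbitrarily many solutions, and $N$ must depend on $\delta$.

### 3.3 The case where G is open and proper, and applications

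The map $G$ in Example 3.7 has a fold. We now show that, for open proper maps, neither phenomenon in that example occurs.

**Definition 3.8.** A *lift* of the line $\Gamma=y+\mathbb Rv$, $v\ne0$, is a continuous map $x(\cdot)$ on an interval such that $G(x(t))=y+tv$. We say that $F$ is *increasing along $G$* if $t\mapsto\langle F(x(t)),v\rangle$ is strictly increasing for every lift of every line.

Suppose that $G$ has finite fibres. After finitely many values of $t$ are removed, $G^{-1}(\Gamma)$ consists over each remaining interval of finitely many disjoint $C^1$ semialgebraic lifts. We call them *branches*. On each such interval, any lift follows one branch.

**Lemma 3.9.** *Let $G$ have finite fibres. Then $F$ is increasing along $G$ if and only if $(F,G)$ is not obtuse and $S(a,\Gamma)$ is finite for every $a$ and every line $\Gamma$.*

*Proof.* We have $S(a,\Gamma)=\{x\in G^{-1}(\Gamma):\langle F(x)+a,v\rangle=0\}$. Along a branch,
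$$\tfrac{d}{dt}\langle F(x(t)),v\rangle=\langle DF(x)x',DG(x)x'\rangle .$$
So the two conditions make $\langle F(x(t)),v\rangle$ nondecreasing and nonconstant on every interval.

Conversely, let $F$ be increasing along $G$. Each branch contains at most one point of $S(a,\Gamma)$, so this set is finite. Through a regular point of $G$ there is a lift in every direction. Hence $DF^TDG$ is positive semidefinite at the regular points, and by density everywhere. □

**Lemma 3.10.** *Let $G$ be open and let $F$ be increasing along $G$.*

(i) *Every $x_0$ has a neighbourhood $U$ such that*
$$\langle F(x)-F(x_0),G(x)-G(x_0)\rangle>0\quad\forall x\in U\setminus\{x_0\}. \tag{3.4}$$

(ii) *If $G$ is proper, then for all $x,y$ there is $x'\in G^{-1}(y)$ with $\langle F(x)-F(x'),G(x)-y\rangle\ge0$.*

*Proof.* Suppose that $G(z)=y+tv$ with $v\neq0$. By openness, there are $z^k\to z$ with $G(z^k)=y+t_kv$ and $t_k<t$. Infinitely many of them lie on one branch. This branch is semialgebraic, so it tends to $z$ as its parameter increases to $t$. Consequently,

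$(*)$ arbitrarily near $z$ there are $z'$ with $G(z')=y+t'v$, $t'<t$, and $\langle F(z'),v\rangle<\langle F(z),v\rangle$.

(i) Put $y=G(x_0)$. Choose a closed ball $B$ centred at $x_0$ which contains no other preimage of $y$. Let
$$U=\{x\in B:\ \|G(x)-y\|<\min_{\partial B}\|G-y\|\}.$$
For $x\in U\setminus\{x_0\}$, put $v=G(x)-y$. The compact set $Z=B\cap G^{-1}([y,G(x)])$ lies in the interior of $B$. By $(*)$, only a preimage of $y$ can minimize $\langle F,v\rangle$ on $Z$. So $x_0$ is the unique minimizer, which gives (3.4).

(ii) We may assume that $v=G(x)-y\ne0$. Minimize $\langle F,v\rangle$ on the compact set $G^{-1}([y,G(x)])$ and use $(*)$ again. □

The count below follows the classical method of summing the indices of solutions (see [3, 16]). Lemma 3.10 identifies the index at every solution, including critical points of $G$ and points over nonsmooth parts of the boundary of $K$.

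**Theorem 3.11.** *Let $G$ be open and proper with $d$ sheets. The following are equivalent:*

(i) *no set $S(a,K)$, with $K$ compact convex of dimension at most two, contains an arc;*

(ii) *$F$ is increasing along $G$;*

(iii) *for every $a$ and every compact convex set $K$,*
$$\sum_{x\in S(a,K)}\mu(x)=d; \tag{3.5}$$

(iv) *$S(a,K)$ has at most $d$ points for every $a$ and every closed convex set $K$.*

*In particular, each of them is equivalent to universal finiteness.*

*Proof.* (i)⇒(ii). By Theorem 3.4(ii), the pair is not obtuse. If $S(a,\Gamma)$ were infinite for a line $\Gamma$, it would contain an arc, being semialgebraic. By Lemma 2.1, this arc would consist of solutions on a segment. Now apply Lemma 3.9.

(ii)⇒(iii). The set $S(a,K)$ is closed and lies in the compact set $G^{-1}(K)$. Its points are isolated by (2.2) and (3.4), so it is finite. Since $G$ is proper and $\Phi-G$ is bounded, $\Phi$ has degree $d$ on large balls. It remains to show that its local degree at a solution $x_0$ is $\mu(x_0)$.

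For $0\le t\le1$, put
$$F_t=(1-t)(F+a)+t\big(F(x_0)+a+G-G(x_0)\big).$$
Since $F_t(x_0)=F(x_0)+a$, the point $x_0$ solves GPVI$(F_t,G,K)$. Inequality (3.4) holds with $F_t$ in place of $F$, so by (2.2) there is no other solution in $U$. The local degree of the natural map is therefore independent of $t$. For $t=1$, that map is
$$G-P_K\big(G(x_0)-F(x_0)-a\big)=G-G(x_0),$$
whose local degree is $\mu(x_0)$.

(iii)⇒(iv). By Lemma 2.1, any $d+1$ solutions would also be solutions on a polytope, contrary to (3.5).

The implication (iv)⇒(i) is clear. □

The count extends to unbounded sets under the $R_0$ condition, which is the case $\rho=0$ of the regular condition in [12, Definition 3.1].

**Corollary 3.12.** *Let $G$ be open and proper, let $F$ be increasing along $G$, and let $K$ be closed and convex. If $\mathrm{SOL}(F^\infty,G^\infty,K^\infty)=\{0\}$, then (3.5) holds for $K$ and every $a$.*

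*Proof.* After translating $G$ and $K$, we may assume $0\in K$. As in [12], the sets $S(a',K)$ are uniformly bounded for bounded $a'$. Indeed, suppose that solutions $x^k$ diverge and $x^k/\|x^k\|\to h$. Then $G^\infty(h)\in K^\infty$. Testing with $y=\|x^k\|^{l-1}u$ for $u\in K^\infty$ and passing to the limit gives $0\ne h\in\mathrm{SOL}(F^\infty,G^\infty,K^\infty)$, a contradiction.

Let $K_r=\{y\in K:\|y\|\le r\}$, and suppose that $x\in S(a,K_r)$ has $\|G(x)\|=r>0$. By the sum rule for normal cones, $x\in S(a+\lambda G(x),K)$ for some $\lambda\ge0$. Testing with $y=0$ and using Lemma 3.10(ii), we get
$$\lambda r^2\le-\langle F(x)+a,G(x)\rangle\le cr,\qquad c:=\max_{G^{-1}(0)}\|F+a\| .$$
Thus $\|\lambda G(x)\|\le c$, and $x$ lies in a bounded set independent of $r$. This is impossible for large $r$.

Hence, for large $r$, the ball constraint is inactive and $S(a,K_r)\subset S(a,K)$. The reverse inclusion holds for large $r$ by Lemma 2.1. Now apply (3.5) to $K_r$. □

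**Example 3.13.** Identify $\mathbb R^2$ with $\mathbb C$, let $d\ge2$, and put
$$G(z)=z^d,\qquad F(z)=z^d(1+z+|z|^2).$$
Near $z\ne0$, in the coordinate $w=z^d$, the map $F$ becomes $T(w)=w(1+|w|^{2/d})+w^{1+1/d}$. We have $\|DT\|\le3(1+|z|^2)$ and
$$\langle DT\,u,u\rangle\ge\big(1+|z|^2-\tfrac32|z|\big)|u|^2\ge\tfrac14(1+|z|^2)|u|^2 .$$
So the pair is $\frac1{12}$-acute, and $F$ is increasing along $G$. Since $\langle F^\infty,G^\infty\rangle=|z|^{2d+2}$, Corollary 3.12 applies to every closed convex set. Thus, for all $a$ and $K$, either $S(a,K)=\{0\}$ or there are exactly $d$ distinct solutions.

The map $F$ takes $d$ different values on each nonzero fibre of $G$. Hence it is not a function of $G$, and it is not monotone with respect to $G$ on any set with nonempty interior.

**Remark 3.14.** Suppose that $G$ is open and that all Z-eigenvalues of its leading tensor are positive, as in [12, Theorem 3.11]. Then $G^\infty(x)+\rho x\ne0$ for $x\ne0$ and $\rho\ge0$. So $G$ is proper with $d=1$, that is, a homeomorphism. Theorem 3.11 then gives a converse to the uniqueness argument of [12, Corollary 3.6]: universal finiteness already forces $F$ to be strictly monotone with respect to $G$ on $\mathbb R^n$.

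In the last theorem, nothing is assumed about $G$ in advance.

**Theorem 3.15.** *For polynomial maps $F,G$, the following are equivalent:*

(i) *for every $a$ and every compact convex set $K$, the set $S(a,K)$ is nonempty and compact, and it depends continuously on $(a,K)$ in the Hausdorff distance;*

(ii) *$G$ is open and proper, and $F$ is increasing along $G$.*

*In this case, for each $R>0$ there are $c,\alpha>0$ such that*
$$d_H\big(S(a,K),S(a',K')\big)\le c\,\big(\|a-a'\|+d_H(K,K')\big)^\alpha \tag{3.6}$$
*whenever $a,a'$ and the compact convex sets $K,K'$ lie in the closed ball of radius $R$ about the origin.*

*Proof.* (i)⇒(ii). Taking $K=\{y\}$ shows that $y\mapsto G^{-1}(y)$ is continuous with compact values. So $G$ is open and proper, and its fibres are finite by Proposition 2.2.

Suppose that $F$ is not increasing along $G$. Semialgebraic functions of one variable are piecewise monotone. Hence $\varphi(t)=\langle F(x(t)),v\rangle$ is nonincreasing on some interval $[t_0,t_1]$, $t_0<t_1$, inside the domain of a branch. Let
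$$K=\{y+tv:t_0\le t\le t_1\},$$
and choose $a$ with $\langle a,v\rangle=-\varphi(t_1)$. Then $x(t_1)\in S(a,K)$. For $\varepsilon>0$, we have $\langle F(x(t))+a+\varepsilon v,v\rangle>0$ on $[t_0,t_1]$. So no $x(t)$ with $t_0<t\le t_1$ belongs to $S(a+\varepsilon v,K)$. Near $x(t_1)$, the set $G^{-1}(K)$ contains only such points. This contradicts continuity as $\varepsilon\to0$.

(ii)⇒(i). The solution sets are nonempty and finite by Theorem 3.11. If $(a_k,K_k)\to(a,K)$, the natural maps converge locally uniformly. Their zeros stay bounded, since $G$ is proper, and limits of these zeros lie in $S(a,K)$. Conversely, each point of $S(a,K)$ is an isolated zero of nonzero local degree, so it is a limit of points of $S(a_k,K_k)$.

To prove (3.6), we reduce it to polytopes with at most $2d$ vertices. For $p=(a,y_1,\dots,y_{2d})$, with all entries in the ball of radius $R$, put
$$\Sigma(p)=S\big(a,\operatorname{conv}\{y_1,\dots,y_{2d}\}\big).$$
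The function $d_H(\Sigma(p),\Sigma(p'))$ is continuous and semialgebraic on a compact set, and it vanishes for $p=p'$. The Łojasiewicz inequality [1, Corollary 2.6.7] gives $c_0,\alpha>0$ with
$$d_H(\Sigma(p),\Sigma(p'))\le c_0\|p-p'\|^\alpha . \tag{3.7}$$

List $S(a,K)$ as $x_1,\dots,x_d$ and $S(a',K')$ as $x_1',\dots,x_d'$, with multiplicity. Take
$$p=\big(a,\ (G(x_i))_i,\ (P_KG(x_i'))_i\big),\qquad p'=\big(a',\ (P_{K'}G(x_i))_i,\ (G(x_i'))_i\big).$$
By Lemma 2.1, $S(a,K)\subset\Sigma(p)$. Both sets have total multiplicity $d$, so they are equal. Likewise $S(a',K')=\Sigma(p')$. Corresponding points in $p$ and $p'$ are at distance at most $d_H(K,K')$. Hence (3.7) gives (3.6). □

**Remark 3.16.** If $r=\Phi(x)$, then $x\in S(a-r,K+r)$. So, for the pairs in Theorem 3.15, estimate (3.6) gives an error bound
$$\operatorname{dist}(x,S(a,K))\le c\,\|\Phi(x)\|^\alpha .$$
Its constants are uniform when $x$, $a$ and the compact convex set $K$ lie in a fixed ball, whether or not $K$ is semialgebraic.

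## Conclusion

For $n\ge2$, we have characterized the polynomial pairs whose GPVI has finitely many solutions for every constant term and every closed convex set (Theorem 3.5). For maps with finite fibres, the threshold is a right angle between their derivatives (Theorem 3.4). For open proper $G$, finiteness forces an exact count on compact convex sets and a uniform Hölder estimate (Theorems 3.11 and 3.15). The proofs do not give explicit values of the bound $N$ or of the exponent $\alpha$.
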